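\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Random Linear Codes at a Fixed Fraction of List-Recovery Capacity:\\ Polynomial Lists for Every Field and Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
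\maketitle

\begin{abstract}
We study the list-recoverability of random linear codes when the field size $q$, the input list-size $\ell$ and the radius $\rho$ may all vary. Let $\eta=1-\rho-\ell/q>0$ and let $R^*$ be the list-recovery capacity. Throughout, the block-length is large in terms of the other parameters.

Our main theorem states that a random linear code of rate $(1-\gamma)R^*$ is, with high probability, average-radius list-recoverable with list-size $(2\ell/\eta)^{O(1/\gamma^5)}$. The implied constant is absolute. In particular, the bound remains polynomial as the capacity tends to zero, as it does in the high-noise regime and in the extractor regime $\ell=\Theta(q)$. This answers a question of Rudra and Wootters (SODA 2018) and removes their assumption that the alphabet is large. To our knowledge, a bound polynomial in $\ell$ at such rates was previously known only for fields of size exponential in the output list-size.

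We also measure what linearity costs in comparison with uniformly random codes.
\begin{itemize}
\item Over every field, list-size $\lceil 8\ell/\eta^2\rceil$ is attained at rate $\Omega(\eta^3R^*/\log(2\ell/\eta))$.
\item If $q$ and $\ell$ are powers of two, $\eta$ is fixed and $\ell$ grows, this logarithmic loss of rate is necessary, and any fixed fraction of capacity forces list-size $\ell^{1+\Omega(1)}$. Uniformly random codes need only $O(\ell)$.
\item If $q$ is a power of two, $\rho<1$ and $\lambda>1$ are fixed, and both $\ell$ and $q/\ell$ tend to infinity, then the threshold rate for list-size $\ell^\lambda$ is $(1-1/\lambda+o(1))R^*$.
\end{itemize}
\end{abstract}

\section{Introduction}

An error-correcting code is a set $\cC\subseteq\F_q^n$, and it is \emph{linear} if it is a subspace. Its \emph{rate} is $R=\frac1n\log_q|\cC|$. One wants the rate to be high, and one also wants noisy information about a codeword to leave few candidates for it.

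In \emph{list-recovery} this information consists of sets $S_1,\dots,S_n\subseteq\F_q$, each of size $\ell$. A code is $(\rho,\ell,L)$\emph{-list-recoverable} if, for every choice of these sets, fewer than $L$ codewords $c$ satisfy $c_i\in S_i$ in at least $(1-\rho)n$ positions. The case $\ell=1$ is list-decoding. At the other end, the case $\ell=q/2$ is essentially the definition of a strong seeded extractor~\cite{Vad12}.

A uniformly random symbol lies in $S_i$ with probability $\ell/q$, so the problem is meaningful when the \emph{advantage}
\[
\eta:=1-\rho-\ell/q
\]
is positive. The supremum of the rates achievable with bounded lists is then the \emph{capacity}
\[
R^*:=1-h_{q,\ell}(\rho),\qquad h_{q,\ell}(\rho)=\rho\log_q\frac{q-\ell}{\rho}+(1-\rho)\log_q\frac{\ell}{1-\rho}.
\]

\paragraph{Random Ensembles of Codes.} Resch and Yuan~\cite{RY22} compared uniformly random codes (RCs) with random linear codes (RLCs), and found several settings in which the linear ensemble is the better one. They suggested, as a speculation, that this persists for list-recovery as $\rho$ approaches $1-\ell/q$. One side of the comparison is well understood. By~\cite[Theorem 1.2]{RY22} and inequality~\eqref{eq:kappa} below, an RC of rate $(1-\gamma)R^*$ has list-size $O(\ell/(\gamma\eta^3))$, whatever the field.

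Much less is known on the linear side. Rudra and Wootters~\cite[Question 3.1]{RW18} asked whether, over large alphabets, RLCs have list-size $\mathrm{poly}(\ell/\eta)$ at a constant fraction of capacity, and they proved a quasipolynomial bound. It matters here that the gap to capacity is multiplicative. For example, when $\ell=q/2$ the capacity is $\Theta(\eta^2/\log q)$, so a list-size that is exponential in the inverse of the additive gap is far from polynomial.

In this work we prove a polynomial bound for all $q$, $\ell$ and $\rho$. We also show that a polynomial loss relative to RCs does occur.

\subsection{Our Results}

Below, $q$ is a prime power, $1\le\ell<q$ and $0\le\rho<1-\ell/q$. The abbreviation ``whp'' refers to $n\to\infty$ with everything else fixed. Our positive results hold for the stronger \emph{average-radius} notion (Definition~\ref{def:avg}).

\paragraph{Polynomial Lists for All Parameters.} Our main result is the following.

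\begin{theorem}[Polynomial List-Size]\label{thm:main}
There is an absolute constant $C$ such that, for all $q,\ell,\rho$, all $\gamma\in(0,1)$ and every integer
\[
L\ge(2\ell/\eta)^{C/\gamma^5},
\]
a random linear code in $\F_q^n$ of rate at most $(1-\gamma)R^*$ is $(\rho,\ell,L)$-average-radius list-recoverable, except with probability at most $q^{3L^2-\gamma R^*n/2}$.
\end{theorem}

This answers the question of Rudra and Wootters, and it needs no lower bound on $q$. Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ25} proved a polynomial bound when $q\ge\ell^{\Omega(L/\eps)}$, where $\eps$ is the additive gap, and asked about smaller alphabets. Theorem~\ref{thm:main} covers every alphabet, although its exponent depends on $\gamma$ less favourably than theirs. Figure~\ref{fig:table} gives a comparison.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
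\hline
Source & Model & Restriction & Rate $R$ & List-size\\ \hline\hline
\cite{RY22} & RC & none & $(1-\gamma)R^*$ & $O(\ell/(\gamma\eta^3))$\\ \hline
\cite{ZP81} & RLC & none & $R^*-\eps$ & $q^{O(\ell/\eps)}$\\ \hline
\cite{RW18} & RLC & $\eta$ small, $q\ge\max\{C_\gamma(\ell/\eta)^2,\ell^{C_\gamma/\eta}\}$ & $(1-\gamma)R^*$ & $q^{O_\gamma(\log^2(\ell/\eta))}$\\ \hline
\cite{LS25} & RLC & $q\ge\ell^{\Omega(1/\eps)}$ & $1-\rho-\eps$ & $(\ell/\eps)^{O(\ell/\eps)}$\\ \hline
\cite{DMRR25} & RLC & $q,\ell$ and $\rho>0$ fixed & $R^*-\eps$ & $O_{q,\ell,\rho}(1/\eps)$\\ \hline
\cite{BCDZ25} & RLC & $q\ge\ell^{\Omega(L/\eps)}$ & $1-\rho-\eps$ & $(\frac{\ell}{R+\eps})^{O(1+R/\eps)}$\\ \hline\hline
Thm.~\ref{thm:main} & RLC & none & $(1-\gamma)R^*$ & $(2\ell/\eta)^{O(1/\gamma^5)}$\\ \hline
Thm.~\ref{thm:small} & RLC & none & $\frac{\eta^3R^*}{400\ln L}$ & $\lceil8\ell/\eta^2\rceil$\\ \hline
\end{tabular}
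\caption{Upper bounds on the list-size for list-recovery, at large block-length.}\label{fig:table}
\end{figure}

\paragraph{List-Recovery with Small Lists.} Next we ask at what rate the list-size becomes linear in $\ell$, as it is for RCs.

\begin{theorem}[Linear List-Size]\label{thm:small}
Let $L=\lceil8\ell/\eta^2\rceil$ and $R_0=\eta^3R^*/(400\ln L)$. A random linear code in $\F_q^n$ of rate at most $R_0$ is $(\rho,\ell,L)$-average-radius list-recoverable, except with probability at most $q^{3L^2-R_0n}$.
\end{theorem}

The next result shows that neither theorem can be improved to match RCs.

\begin{theorem}[Lower Bound in Characteristic Two]\label{thm:lower}
Let $q=2^m$ and $\ell=2^y$ with $1\le y<m$, and let $b>y$ be an integer. Put $R_1=\frac{\eta}{1-\ell/q}(1-\log_q\ell)$. A random linear code of rate $R<1$ with
\[
R>\frac{b-y+1}{b}\,R_1
\]
is whp \emph{not} $(\rho,\ell,2^b)$-list-recoverable. Moreover, $R_1\le2R^*/\eta^2$.
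\end{theorem}

To interpret this, fix $\eta$ and let $\ell$ grow. Taking $b=y+O(1)$ shows that list-size $O(\ell)$ forces rate $O(R^*/\log\ell)$, which matches Theorem~\ref{thm:small}. At rate $\beta R^*$ with $\beta\in(0,1)$ fixed, taking $b=\lfloor(y-1)(1+\beta\eta^2/2)\rfloor$ gives lists of size $\Omega(\ell^{1+\beta\eta^2/2})$. Hence, in characteristic two, the speculation of~\cite{RY22} fails for every fixed $\eta$, however small, once $\ell$ is large enough.

\paragraph{A Sharp Threshold for Sparse Input Lists.} When $q/\ell$ grows, however slowly, we can identify the exponent.

\begin{theorem}[Threshold Rate for List-Size $\ell^\lambda$]\label{thm:sharp}
Fix $\rho\in[0,1)$, $\lambda>1$ and $\gamma>0$. There is an $\ell_0$ such that the following holds whenever $\ell\ge\ell_0$ and $q/\ell\ge\ell_0$. Let $L=\lceil\ell^\lambda\rceil$, and consider a random linear code of rate $R\in(0,1)$.
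\begin{enumerate}
\item[(a)] If $R\le(1-1/\lambda-\gamma)R^*$, it is whp $(\rho,\ell,L)$-average-radius list-recoverable.
\item[(b)] If $q$ is a power of two and $R\ge(1-1/\lambda+\gamma)R^*$, it is whp not $(\rho,\ell,L)$-list-recoverable.
\end{enumerate}
\end{theorem}

By part (b), the exponent in Theorem~\ref{thm:main} cannot be smaller than $1/\gamma$.

\subsection{Techniques}

We use the thresholds framework of Mosheiff et al.~\cite{MRRSW20}. A potential bad list is a set $X$ of messages, together with the distribution of the linear form $a$ that a random coordinate of the code applies to them. Such a list appears in an RLC of rate $R$ only if the restriction of $a$ to each subspace $U$ has entropy deficiency at most about $R\dim U$, in $q$-ary units. From this we must deduce that $a(x)$, for random $x\in X$, does not concentrate on $\ell$ symbols.

\paragraph{Exposing a Type.} We reveal $a$ along a short chain of subspaces that depends only on $X$. At each level we first fix $a$ on a further subspace, chosen so that the rest of $a$ exceeds the uniform density by a factor of at most $e^g$ per dimension. Fixing wastes some of the entropy of $X$, and we charge the waste to the deficiency of $a$.

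The chain is modelled on the critical subspaces in proofs of Brascamp--Lieb inequalities, which were brought to list-recovery in~\cite{BCDZ25}. The fixing step is a subspace version of the decomposition into dense sources~\cite{Unr07,GLMWZ16,CDGS18}. Our version has no additive loss, and it pays for all values of $g$ from a single budget. Both features are needed, since the whole budget may be far less than one bit.

\paragraph{Flattening.} We then show that the points of $X$ whose entropy was not mostly wasted are spread over the alphabet with density at most $e^{(1+\delta)g}$, up to a small error. The main difficulty is to obtain a speed of convergence that does not depend on $g$. We track two potentials. Neither increases, and at each level at least one contracts. The high-moment estimate used here resembles that of~\cite{RW18}. Where they pass to a low-dimensional subset and recurse, we remove the low-dimensional subsets and treat them by pairwise independence.

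\paragraph{Recovering the Capacity.} If the agreement is at least $1-\rho$, flattening forces the fraction of points whose entropy was mostly wasted to be at least about $(1-\rho-e^g\ell/q)/(1-e^g\ell/q)$. The integral of the positive part of this expression over $g>0$ is exactly $R^*\ln q$.

\subsection{Related Work}

\paragraph{List Size Upper Bounds for Random Linear Codes.} The bounds closest to ours appear in Figure~\ref{fig:table}; see also the survey~\cite{RV25}. For fixed $q,\ell,\rho$ and a vanishing gap, \cite{DMRR25} is stronger than Theorem~\ref{thm:main}, and for list-decoding in that regime the list-size is known up to an additive constant~\cite{Sil26,YZ26}. Hair and Sahai~\cite{HS26} obtain lists linear in $\ell$ for codes of fixed dimension over large prime fields. In the language of extractors, Chen and Zuckerman~\cite{CZ18} show that random linear maps attain the optimal entropy loss, with a number of seeds that exceeds the optimum by a factor of roughly $q$. For constant error, Theorem~\ref{thm:small} reduces this factor to $O(\log q)$, provided that the input length is at least a suitable polynomial in $q$.

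\paragraph{List Size Lower Bounds.} Guruswami et al.~\cite{GLMRSW22} used subfields to show that RLCs can need lists of size $\ell^{\Omega(1/\eps)}$ when $\rho=0$. Theorem~\ref{thm:lower} adapts their idea, using random additive subgroups so as to allow errors and dense input lists. Over large alphabets, every linear code of rate $R=1-\rho-\eps$ needs lists of size $\ell^{\Omega(R/\eps)}$~\cite{LS25}.

\subsection{Open Problems}

\begin{itemize}
\item Can the exponent in Theorem~\ref{thm:main} be reduced to $O(1/\gamma)$?
\item Theorem~\ref{thm:lower} relies on additive subgroups. Over prime fields, with $\ell=\Theta(q)$ and $\eta,\gamma$ fixed, is the list-size $\ell^{1+o(1)}$?
\item Our bounds need the block-length to be at least polynomial in $\ell$. Do they hold at block-length polylogarithmic in $\ell$? This is the case of most interest for extractors.
\end{itemize}

\subsection{Organization}

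Section~\ref{sec:prelim} fixes notation and states the facts about thresholds that we need. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:small} proves Theorems~\ref{thm:small} and~\ref{thm:sharp}(a), and Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:sharp}(b). One union bound is deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Miscellaneous Notations.} Vector spaces are finite-dimensional over $\F_q$ unless stated otherwise. We write $V^*$ for the space of linear forms on $V$, and $z_+$ for $\max(z,0)$. For $v:\F_q\to\mathbb R$ we put $\av v=\frac1q\sum_sv(s)$ and $\|v\|^2=\av{v^2}$.

\paragraph{Coding Theory Terminology.} An RLC of rate $R$ is the column space of a uniformly random $n\times\lfloor Rn\rfloor$ matrix over $\F_q$. For fixed $R\in(0,1)$ this model is within statistical distance $o(1)$ of the parity-check model of the same dimension.

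\subsection{List-recoverability}

\begin{definition}\label{def:avg}
A code $\cC\subseteq\F_q^n$ is $(\rho,\ell,L)$\emph{-average-radius list-recoverable} if, for every set $Y$ of $L$ codewords and all $S_1,\dots,S_n\subseteq\F_q$ of size $\ell$, we have $\Pr_{c\in Y,\,i\in[n]}[c_i\in S_i]<1-\rho$.
\end{definition}

Such a code is $(\rho,\ell,L)$-list-recoverable. We use the abbreviations
\[
\sigma=\ell/q,\qquad\alpha=1-\rho=\sigma+\eta,\qquad\kappa=R^*\ln q .
\]

\subsection{Information-Theoretic Concepts}

The entropy $H$ is measured in nats, and $h$ is the binary entropy function. Put
\[
\kl(p,\sigma)=-h(p)+p\ln\frac1\sigma+(1-p)\ln\frac1{1-\sigma}.
\]
This is convex in $p$ and increasing for $p\ge\sigma$, and $\kappa=\kl(\alpha,\sigma)$. We need the estimates
\begin{equation}\label{eq:kappa}
\alpha\ln\frac1\sigma-\ln2\le\kappa\le\alpha\ln\frac\alpha\sigma,\qquad\ln\frac e\sigma\le\frac{2\kappa}{\eta^3}.
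\end{equation}
The first two follow from the definition. For the third, the first gives $\ln(e/\sigma)\le(\kappa+2)/\eta$, and Pinsker's inequality gives $2\le\kappa/\eta^2$. Differentiating in $\sigma$ shows that, for $\sigma\le p<1$,
\begin{equation}\label{eq:integral}
\kl(p,\sigma)=\int_\sigma^p\frac{p-z}{z(1-z)}\,dz=\int_0^{\ln(p/\sigma)}\frac{p-e^g\sigma}{1-e^g\sigma}\,dg .
\end{equation}

\subsection{Thresholds}

A \emph{type} on $V$ is a distribution $\mu$ on $V^*$. For $V=\F_q^b$ it is a distribution on rows of length $b$, as in~\cite{MRRSW20}.

\begin{definition}
For a type $\mu$ on $V$, a subspace $U\le V$ and $a\sim\mu$, put
\[
D_\mu(U)=\dim U\cdot\ln q-H(a|_U).
\]
The type is \emph{$r$-abundant} if $D_\mu(U)\le r\dim U$ for all $U\le V$. For a nonempty $X\subseteq V$, put
\[
\agr(\mu,X)=\E_{a\sim\mu}\ \max_{|S|=\ell}\ \Pr_{x\in X}[a(x)\in S].
\]
We write $S(a)$ for a fixed choice of maximizing set.
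\end{definition}

Abundant types occur in random linear codes.

\begin{theorem}[{\cite[Lemma 2.7]{MRRSW20}}]\label{thm:mrrsw}
Let $\mu$ be an $r$-abundant type on $\F_q^b$ with rational probabilities, whose support spans the dual space. Let $r/\ln q<R<1$. As $n\to\infty$ through the integers for which $n\mu$ is integral, an RLC of rate $R$ whp contains the columns of an $n\times b$ matrix whose empirical row distribution is $\mu$.
\end{theorem}

We use the converse in the following quantitative form, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:reduction}
Let $L\ge2$ and $r\ge R\ln q$. Suppose that $\agr(\mu,X)<\alpha$ for every space $V$, every $X\subseteq V$ of size $L$ and every $r$-abundant type $\mu$ on $V$. Then an RLC of rate $R$ is $(\rho,\ell,L)$-average-radius list-recoverable, except with probability at most $q^{3L^2+Rn}e^{-rn}$.
\end{lemma}

\section{Upper Bound on List-Size for List-Recovery}\label{sec:main}

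Theorem~\ref{thm:main} reduces to the following statement about types.

\begin{lemma}\label{lem:main}
There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/12$, and let $X\subseteq V$ satisfy $|X|\ge(2\ell/\eta)^{C_0/\delta^5}$. If $\mu$ is an $r$-abundant type on $V$ and $\agr(\mu,X)\ge\alpha$, then $r\ge(1-5\delta)\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=\gamma/12$, $C=12^5C_0$ and $r=(1-\gamma/2)\kappa$. Since $r<(1-5\delta)\kappa$, Lemma~\ref{lem:main} gives the hypothesis of Lemma~\ref{lem:reduction}. Finally, $q^{Rn}e^{-rn}\le q^{-\gamma R^*n/2}$.
\end{proof}

The proof of Lemma~\ref{lem:main} samples $a\sim\mu$ in stages, as follows.

\begin{definition}[Dense distributions]
Let $W\le U$ and $g>0$. A distribution on $U^*$ is \emph{$(g,W)$-dense} if $a|_W$ is constant on its support and, for all $W\le T\le U$ and $a'\in T^*$,
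\[
\Pr[a|_T=a']\le(e^g/q)^{\dim(T/W)} .
\]
\end{definition}

\begin{definition}[Exposures]
Fix a chain $0=U_0\le\dots\le U_t=V$. A \emph{$g$-exposure} of $\mu$ along this chain is a random process that produces $a\sim\mu$ in $t$ levels. At level $j$ the restriction $a|_{U_{j-1}}$ is already known, and two steps are taken.
\begin{enumerate}
\item A subspace $W_j$ with $U_{j-1}\le W_j\le U_j$ is chosen, together with a $(g,W_j)$-dense distribution on the extensions of $a|_{U_{j-1}}$ to $U_j$. This choice may be random and may depend on the past. It determines $a|_{W_j}$.
\item The restriction $a|_{U_j}$ is sampled from that distribution, using fresh randomness.
\end{enumerate}
Given $X\subseteq V$, put $P_U(x)=|X\cap(x+U)|$ and $f(U)=\E_{x\in X}\ln P_U(x)$. The \emph{loss} of the exposure is
\[
\Lambda=\E\sum_{j=1}^t\bigl(f(W_j)-f(U_{j-1})\bigr).
\]
\end{definition}

We always write $K=\ln|X|$ and $w_j(x)=P_{W_j}(x)/P_{U_j}(x)$. For every $x\in X$, telescoping gives
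\begin{equation}\label{eq:split}
K=\sum_j\ln\frac1{w_j(x)}+\sum_j\ln\frac{P_{W_j}(x)}{P_{U_{j-1}}(x)} .
\end{equation}
All terms are nonnegative, and the second sum has expectation $\Lambda$ when $x$ is uniform in $X$.

The first of our two lemmas finds exposures with small loss. The second shows that a small loss limits the agreement.

\begin{lemma}[Exposure]\label{lem:exposure}
Let $X\subseteq V$ with $|X|\ge3$, let $\mu$ be $r$-abundant, and let $\delta\in(0,1]$. There is a chain with $t\le2+\frac2\delta\ln(K\dim V)$ levels such that the following holds for every $\Delta>0$ and every integer $I\ge1$. For $i=1,\dots,I$ there is an $(i\Delta)$-exposure of $\mu$ along the chain, with loss $\Lambda_i$, and
\[
\Delta\sum_{i=1}^I\Lambda_i\le r\bigl((1+\delta)K+1\bigr).
\]
\end{lemma}

\begin{lemma}[Flattening]\label{lem:flat}
Let $\delta,\eps\in(0,1]$ and $g>0$. Suppose that $\mu$ has a $g$-exposure with $t$ levels and loss $\Lambda$. Put
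\[
\theta=\frac{\delta^2}{336},\qquad B=\frac{90}{\delta^2},\qquad K_0=t+\frac8\theta\Bigl(\ln\frac\ell\eps+t\ln\frac{16B}\theta\Bigr).
\]
If $K>K_0$, then there is a $p\in[0,1]$ with $p\le\Lambda/(K-K_0)$ such that
\[
\agr(\mu,X)\le p+(1-p)e^{(1+\delta)g}\sigma+\eps .
\]
\end{lemma}

The important feature is that $K_0$ depends on neither $g$ nor $q$.

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
Put $\eps=(\delta\eta^3/8)^2$ and $\alpha'=\alpha-2\eps$, so that $\sigma<\alpha'<1$. We have $|h(p)-h(p')|\le h(|p-p'|)\le2\sqrt{|p-p'|}$ for all $p,p'$. Together with~\eqref{eq:kappa}, this gives
\begin{equation}\label{eq:cont}
\kl(\alpha',\sigma)\ge\kappa-2\sqrt{2\eps}\,\ln(e/\sigma)\ge(1-\delta)\kappa .
\end{equation}

Let $d=\lceil2\ell/(\delta\eta^3)\rceil$. Remove linearly independent $d$-element subsets from $X$ for as long as possible. The remainder $X_0$ spans a space of dimension less than $d$. The agreement of $X$ is at most the average of the agreements of these parts, weighted by size. We discard $X_0$ if $|X_0|<\eps|X|$, and conclude that one of two cases holds.

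\paragraph{Case 1: an independent set $Y$ of size $d$ has $\agr(\mu,Y)\ge\alpha-\eps$.} Let $S=S(a)$ be the maximizing set for $Y$, and put $p_x=\Pr[a(x)\in S]$. Then $H(S)\le\ell\ln(e/\sigma)\le\delta\kappa d$ by~\eqref{eq:kappa}, and $H(a(x)\mid S)\le\ln q-\kl(p_x,\sigma)$. Hence
\[
rd\ge D_\mu(\mathrm{span}\,Y)\ge d\ln q-H(S)-\sum_{x\in Y}H(a(x)\mid S)\ge\sum_{x\in Y}\kl(p_x,\sigma)-\delta\kappa d .
\]
Convexity and~\eqref{eq:cont} give $r\ge(1-2\delta)\kappa$.

\paragraph{Case 2: $|X_0|\ge\eps|X|$ and $\agr(\mu,X_0)\ge\alpha-\eps$.} Replace $X$ by $X_0$ and $V$ by its span. The restricted type is still $r$-abundant. For $C_0$ large we now have $K\ge\frac12C_0\delta^{-5}\ln(2\ell/\eta)$.

Take the chain from Lemma~\ref{lem:exposure}. Since $\dim V<d$, the quantity $K_0$ in Lemma~\ref{lem:flat} satisfies
\[
K_0=O\Bigl(\delta^{-3}\ln\frac1\delta\cdot\Bigl(\ln K+\ln\frac{2\ell}\eta+\ln\frac1\delta\Bigr)\Bigr)
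\]
with an absolute implied constant. As $\ln^2(1/\delta)=O(1/\delta)$, a sufficiently large absolute $C_0$ ensures that $1\le K_0\le\delta K$.

Let $\phi(g)=(\alpha'-e^g\sigma)/(1-e^g\sigma)$ when $e^g\sigma<\alpha'$, and let $\phi(g)=0$ otherwise. This function is nonincreasing and at most $1$. By~\eqref{eq:integral}, its integral over $g>0$ is $\kl(\alpha',\sigma)$.

Fix $\Delta>0$, choose $I$ with $I\Delta\ge\ln(1/\sigma)$, and apply Lemma~\ref{lem:flat} to each exposure from Lemma~\ref{lem:exposure}. For the $i$th one we obtain $\alpha'\le p+(1-p)e^{(1+\delta)i\Delta}\sigma$, and therefore
\[
\phi\bigl((1+\delta)i\Delta\bigr)\le p\le\frac{\Lambda_i}{(1-\delta)K}.
\]
Summing over $i$ gives
\[
\frac{\kl(\alpha',\sigma)}{1+\delta}-\Delta\le\Delta\sum_{i=1}^I\phi\bigl((1+\delta)i\Delta\bigr)\le r\,\frac{(1+\delta)K+1}{(1-\delta)K}\le r\,\frac{1+2\delta}{1-\delta}.
\]
Let $\Delta\to0$ and use~\eqref{eq:cont}. This gives $r\ge\frac{(1-\delta)^2}{(1+\delta)(1+2\delta)}\kappa\ge(1-5\delta)\kappa$.
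\end{proof}

\subsection{Proof of Lemma~\ref{lem:exposure}}

If $\nu$ is a distribution on $U^*$ under which $a|_W$ is constant, put
\[
\df(\nu,W)=\dim(U/W)\ln q-H(\nu)\ge0 .
\]

\begin{claim}\label{cl:decomp}
Let $a|_{W_0}$ be constant under $\nu$, and let $g>0$. Then $\nu$ is a finite mixture $\sum_yp_y\nu_y$ in which each $\nu_y$ is $(g,W_y)$-dense for some $W_y\ge W_0$, and
\[
\sum_yp_y\bigl(g\dim(W_y/W_0)+\df(\nu_y,W_y)\bigr)\le\df(\nu,W_0).
\]
\end{claim}

\begin{proof}
For a nonnegative measure $\pi$ on $U^*$ of total mass $|\pi|$, put $\cH(\pi)=\sum_a\pi(a)\ln(|\pi|/\pi(a))$. This function is continuous, concave and homogeneous, and hence superadditive.

Consider families $(\pi_{W,a'})$ of nonnegative measures, indexed by $W_0\le W\le U$ and $a'\in W^*$, which sum to $\nu$ and in which $\pi_{W,a'}$ is supported on $\{a:a|_W=a'\}$. These families form a compact set. Choose one that minimizes
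\[
\sum_{W,a'}\Bigl(|\pi_{W,a'}|\bigl(g\dim(W/W_0)+\dim(U/W)\ln q\bigr)-\cH(\pi_{W,a'})\Bigr).
\]
After normalizing the nonzero members, this objective is the left side of the claimed inequality. The family that keeps all of $\nu$ at $W_0$ has value $\df(\nu,W_0)$, so the inequality holds.

It remains to check density. Suppose that a member $\pi=\pi_{W,a'}$ and an event $A=\{a:a|_T=a''\}$ with $T\ge W$ satisfy $\pi(A)>|\pi|(e^g/q)^k$, where $k=\dim(T/W)$. Then $k\ge1$. For small $\tau>0$, move the measure $\tau\pi|_A$ to the member indexed by $(T,a'')$. That member's value of $\cH$ rises by at least $\tau\cH(\pi|_A)$. On the other hand, differentiation gives
\[
\cH(\pi-\tau\pi|_A)=\cH(\pi)-\tau\cH(\pi|_A)-\tau\pi(A)\ln\frac{|\pi|}{\pi(A)}+o(\tau).
\]
So the objective changes by at most
\[
\tau\pi(A)\Bigl(k(g-\ln q)+\ln\frac{|\pi|}{\pi(A)}\Bigr)+o(\tau).
\]
This is negative for small $\tau$, which contradicts minimality.
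\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exposure}]
We first build the chain. Let $s_j=K(1+\delta)^{1-j}$, and let $t\ge1$ be least with $s_t\le1/\dim V$. This $t$ obeys the stated bound. Put $U_0=0$ and $U_t=V$. For $1\le j<t$, let $U_j$ maximize $f(U)-s_{j+1}\dim U$ over all $U\ge U_{j-1}$. Then
\begin{equation}\label{eq:price}
f(W)-f(U_{j-1})\le s_j\dim(W/U_{j-1})\qquad\text{for all }W\ge U_{j-1}.
\end{equation}
For $j\ge2$ this is the maximality of $U_{j-1}$. For $j=1$ it holds because $f(0)=0$ and $f\le K$. Comparing $U_j$ with $U_{j-1}$ also gives $s_{j+1}\dim(U_j/U_{j-1})\le f(U_j)-f(U_{j-1})$ for $j<t$. Hence
\begin{equation}\label{eq:total}
\sum_{j=1}^ts_j\dim(U_j/U_{j-1})\le(1+\delta)K+1 .
\end{equation}

Now fix $j$ and a value of $a|_{U_{j-1}}$, and let $\nu$ be the conditional law of $a|_{U_j}$. Apply Claim~\ref{cl:decomp} to $\nu$ with $W_0=U_{j-1}$ and $g=I\Delta$. Apply it again to each resulting component, with that component's subspace as $W_0$ and with $g=(I-1)\Delta$. Continue down to $g=\Delta$.

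For each $i$, this writes $\nu$ as a mixture of $(i\Delta,W_j^i)$-dense distributions, and the random subspaces satisfy $U_{j-1}=:W_j^{I+1}\le W_j^I\le\dots\le W_j^1$. The inequalities of the claim telescope to
\[
\Delta\sum_{i=1}^I\E\dim(W_j^i/U_{j-1})=\sum_{i=1}^Ii\Delta\,\E\dim(W_j^i/W_j^{i+1})\le\df(\nu,U_{j-1}).
\]
At level $j$, the $i$th exposure draws a component of the $i$th mixture and then samples from it.

Write $D_j=D_\mu(U_j)$. By the chain rule, the average of $\df(\nu,U_{j-1})$ over $a|_{U_{j-1}}$ is $D_j-D_{j-1}$. So~\eqref{eq:price} gives
\[
\Delta\sum_i\Lambda_i\le\sum_{j=1}^ts_j(D_j-D_{j-1})=s_tD_t+\sum_{j<t}(s_j-s_{j+1})D_j .
\]
The coefficients on the right are nonnegative, and $D_j\le r\dim U_j$. The right side is therefore at most $r\sum_js_j\dim(U_j/U_{j-1})$, and~\eqref{eq:total} completes the proof.
\end{proof}

\subsection{Mixing at a Single Level}

Throughout this subsection, $a$ has a $(g,W)$-dense distribution on $U^*$, and $(y_i)$ is a finite family of points of $U$ that are distinct modulo $W$. The points carry weights $w_i\in[0,1/N]$ with $\sum_iw_i\le1$, where $N\ge1$ is real. The \emph{mixture} of functions $v_i:\F_q\to[0,\infty)$ is the random function
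\[
u(s)=\sum_iw_i\,v_i\bigl(s-a(y_i)\bigr).
\]
Its mean $\av u=\sum_iw_i\av{v_i}$ does not depend on $a$. Fix $\delta\in(0,1]$, put $c=e^{(1+\delta)g}$ and $c'=e^{(1+\delta/2)g}$, and define
\[
\Phi_0(v)=\|v-\av v\|,\qquad\Phi_1(v)=\|(v-c\av v)_+\| .
\]
On nonnegative functions, both potentials are convex, homogeneous and invariant under translating the argument $s$, and $\Phi_1\le\Phi_0$.

\begin{lemma}[Mixing]\label{lem:mix}
Let $\theta$ and $B$ be as in Lemma~\ref{lem:flat}. There are $\lambda_0,\lambda_1\in[0,1]$, depending only on $g,\delta,N$, such that $\lambda_0\lambda_1\le BN^{-\theta}$ and every mixture satisfies
\[
\E\,\Phi_k(u)^2\le\lambda_k\sum_iw_i\Phi_k(v_i)^2\qquad(k=0,1).
\]
\end{lemma}

Let $s$ be uniform in $\F_q$ and independent of $a$, and put $Z_i=s-a(y_i)$. Each $Z_i$ is uniform and independent of $a$. For a nonempty set $A$ of indices, let $\rk A$ be the largest number of affinely independent points among the $y_i+W$ with $i\in A$. Let $\E_0$ denote expectation when $a$ is instead uniform among the forms with the same restriction to $W$.

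For any $i_0\in A$, the variables $(Z_i)_{i\in A}$ are determined by $Z_{i_0}$ and the restriction of $a$ to the space $W+\mathrm{span}\{y_i-y_{i_0}:i\in A\}$. Density therefore gives
\begin{equation}\label{eq:change}
\E F\le e^{g(\rk A-1)}\,\E_0F\qquad\text{for every function }F\ge0\text{ of }(Z_i)_{i\in A}.
\end{equation}
Under $\E_0$, affinely independent points give independent variables. In particular, the $Z_i$ are pairwise independent under $\E_0$.

\begin{claim}\label{cl:bounded}
If $N>1$ and all the $v_i$ take values in $[0,1]$, then $\E\av{(u-c'\av u)_+}\le3e^gN^{-\delta/12}$.
\end{claim}

\begin{proof}
Put $J=\lceil\ln N/(6g)\rceil$ and $\omega=N^{-1/3}$. Repeatedly remove sets of indices of rank at most $J$ and total weight at least $\omega$. Call these sets \emph{blocks}, and let $A_0$ be the set that is left when no block remains. For a set $A$ write $Y_A=\sum_{i\in A}w_iv_i(Z_i)$ and $m_A=\sum_{i\in A}w_i\av{v_i}$.

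For a block $A$ of weight $w_A$, pairwise independence gives
\[
\E_0|Y_A-m_A|\le\sqrt{w_A/N}\le w_A/\sqrt{\omega N}=w_AN^{-1/3}.
\]
By~\eqref{eq:change}, the sum of $\E|Y_A-m_A|$ over all blocks is at most $e^{gJ}N^{-1/3}\le e^gN^{-1/6}$.

Next, expand $\E Y_{A_0}^J$ as a sum over tuples $(i_1,\dots,i_J)$. Call a position \emph{new} if its point lies outside the affine span, modulo $W$, of the earlier points. Bound the values $v_i(Z_i)$ at the other positions by $1$. By~\eqref{eq:change}, the expected product of the remaining values is at most the product of $e^g\av{v_i}$ over the new positions. Given the earlier indices, the choices that are not new form a set of rank at most $J$, so their total weight is below $\omega$. Summing over $i_J$, then over $i_{J-1}$, and so on, we obtain
\[
\E Y_{A_0}^J\le(e^gm_{A_0}+\omega)^J .
\]
By Markov's inequality, $Y_{A_0}$ exceeds $e^{\delta g/2}(e^gm_{A_0}+\omega)$ with probability at most $e^{-\delta gJ/2}\le N^{-\delta/12}$. Since $Y_{A_0}\le1$, it follows that $\E(Y_{A_0}-c'm_{A_0})_+\le e^g\omega+N^{-\delta/12}$. Adding the contribution of the blocks, and using $c'\ge1$, proves the claim.
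\end{proof}

\begin{claim}\label{cl:unbounded}
If $N>1$, then for all nonnegative $v_i$,
\[
\E\|(u-c'\av u)_+\|^2\le10e^gN^{-\delta/24}\sum_iw_i\|v_i\|^2 .
\]
\end{claim}

\begin{proof}
Scale so that $\sum_iw_i\|v_i\|^2=1$, and put $M=N^{\delta/48}$. Let $u'$ be the mixture of the functions $v_i\mathbf 1[v_i\le M]$, and let $u''$ be the mixture of the functions $v_i\mathbf 1[v_i>M]$. Then $(u-c'\av u)_+\le(u'-c'\av{u'})_++u''$.

The first summand is at most $M$. So Claim~\ref{cl:bounded}, applied after dividing by $M$, bounds its expected squared norm by $3e^gM^2N^{-\delta/12}$. For the second summand, $\av{u''}\le1/M$, and~\eqref{eq:change} applied to pairs gives $\E\|u''\|^2\le1/N+e^g/M^2$. Now use $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
By convexity, the factor $1$ is valid for both potentials. We derive three more valid factors.

\paragraph{(i) The factor $1/N+e^g-1$ is valid for $\Phi_0$.} Put $e_i=v_i-\av{v_i}$. For $i\ne j$, the function $\Gamma(z)=\av{e_i(\cdot)\,e_j(\cdot+z)}$ sums to zero and satisfies $|\Gamma|\le\|e_i\|\|e_j\|$. The law $\pi$ of $a(y_i-y_j)$ satisfies $\pi(z)\le e^g/q$. Hence
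\[
\E\,e_i(Z_i)e_j(Z_j)=\sum_z\bigl(\pi(z)-e^g/q\bigr)\Gamma(z)\le(e^g-1)\|e_i\|\|e_j\| .
\]
Expand $\E(\sum_iw_ie_i(Z_i))^2$. The diagonal terms contribute at most $\frac1N\sum_iw_i\|e_i\|^2$. By Cauchy--Schwarz, the others contribute at most $(e^g-1)\sum_iw_i\|e_i\|^2$.

\paragraph{(ii) The factor $1/N+e^{-\delta g}$ is valid for $\Phi_1$.} Now put $e_i=(v_i-c\av{v_i})_+$. Then $(u-c\av u)_+$ is at most the mixture of the $e_i$. By Markov's inequality the support of $e_i$ has density at most $1/c$, so $\av{e_i}\le\|e_i\|/\sqrt c$. For $i\ne j$, inequality~\eqref{eq:change} gives $\E\,e_i(Z_i)e_j(Z_j)\le(e^g/c)\|e_i\|\|e_j\|$. Conclude as in (i).

\paragraph{(iii) With $G=e^g+1/g$, the factor $BG^7N^{-\delta/24}$ is valid for $\Phi_1$ if $N>1$.} Keep $e_i$ as in (ii). Choose $\tau_i\in[0,1]$ with $(1-\tau_i)c'\av{e_i}=\tau_i(c-c')\av{v_i}$, and put $\tilde v_i=(1-\tau_i)e_i+\tau_iv_i$. Since $v_i\le e_i+c\av{v_i}$,
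\[
v_i-c\av{v_i}\le\tilde v_i-\tau_ic\av{v_i}=\tilde v_i-c'\av{\tilde v_i}.
\]
Thus $u-c\av u\le\tilde u-c'\av{\tilde u}$, where $\tilde u$ is the mixture of the $\tilde v_i$. Moreover $\tilde v_i\le e_i+c\tau_i\av{v_i}$, and
\[
\tau_i\av{v_i}\le\frac{c'}{c-c'}\av{e_i}\le\frac2{\delta g}\|e_i\| .
\]
As $c\le G^2$ and $1/g\le G$, we get $\|\tilde v_i\|\le(3G^3/\delta)\|e_i\|$. Applying Claim~\ref{cl:unbounded} to the $\tilde v_i$ proves (iii).

\medskip
It remains to find, for every $g$ and $N$, one valid factor that is at most $BN^{-\theta}$. If $N\ge G^{336/\delta}$, then (iii) gives at most $BN^{-\delta/48}$. Otherwise $G>N^{\delta/336}$, and there are two possibilities. If $g\ge1$, then $G\le2e^g$, and (ii) gives at most $1/N+2G^{-\delta}\le3N^{-\theta}$. If $g<1$, then $e^g-1\le2g\le8/G$, and (i) gives at most $9N^{-\theta}$. We let $\lambda_k$ be the least of the valid factors that we found for $\Phi_k$.
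\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}

\begin{proof}
The \emph{profile} of $x\in X$ is the vector $\vec z(x)$ with entries $z_j(x)=\lfloor\ln(1/w_j(x))\rfloor$ for $j=1,\dots,t$. Write $|\vec z|=\sum_jz_j$. Call $x$ \emph{light} if $|\vec z(x)|\ge K_0-t$, and \emph{heavy} otherwise. Let $p$ be the probability, over the exposure and a uniform $x\in X$, that $x$ is heavy. For a heavy $x$ the first sum in~\eqref{eq:split} is below $K_0$. Markov's inequality for the second sum gives $p\le\Lambda/(K-K_0)$.

Fix a vector $\vec z$ of nonnegative integers. Let $X_j$ be the set of $x\in X$ whose profile agrees with $\vec z$ in the first $j$ entries. This set is determined once the first step of level $j$ has been taken. For every coset $A$ of a subspace with $A\cap X\ne\emptyset$, fix a base point $x_A\in A$ in advance, and put
\[
u_{j,A}(s)=q\,\frac{|\{x\in X_j\cap A:\ a(x-x_A)=s\}|}{|X\cap A|}.
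\]
For $k\in\{0,1\}$ define
\[
\Psi_{k,j}=\E\sum_A\frac{|X\cap A|}{|X|}\,\Phi_k(u_{j,A})^2,
\]
where $A$ ranges over the cosets of $U_j$ that meet $X$. At $j=0$ these cosets are points, so $\Psi_{k,0}\le q$.

Condition on the process up to and including the first step of level $j$, and let $A$ be a coset of $U_j$. The function $z_j(\cdot)$ is constant on the points of $X$ in each coset of $W_j$. We have
\[
u_{j,A}(s)=\sum_{A'}\frac{|X\cap A'|}{|X\cap A|}\;u_{j-1,A'}\bigl(s-a(x_{A'}-x_A)\bigr),
\]
where $A'$ ranges over the cosets of $W_j$ inside $A$ on which $z_j(\cdot)$ equals $z_j$. The weights in this sum are at most $e^{-z_j}$. The points $x_{A'}-x_A\in U_j$ are distinct modulo $W_j$. The functions $u_{j-1,A'}$ depend only on $X_{j-1}$ and $a|_{W_j}$, which are already fixed. So Lemma~\ref{lem:mix} applies with $N=e^{z_j}$. Call its factors $\lambda_{0,j}$ and $\lambda_{1,j}$; they are not random.

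Each $u_{j-1,A'}$ is an average of translates of the functions $u_{j-1,A''}$, where $A''$ ranges over the cosets of $U_{j-1}$ inside $A'$ and has weight $|X\cap A''|/|X\cap A'|$. By convexity, $\Phi_k(u_{j-1,A'})^2$ is at most the corresponding average of the $\Phi_k(u_{j-1,A''})^2$. Therefore $\Psi_{k,j}\le\lambda_{k,j}\Psi_{k,j-1}$.

Put $u=u_{t,V}$. Since $\Phi_1\le\Phi_0$,
\[
\E\,\Phi_1(u)\le\Psi_{1,t}^{1/2}\le(\Psi_{0,t}\Psi_{1,t})^{1/4}\le\sqrt q\,B^{t/4}e^{-\theta|\vec z|/4}.
\]
Every set $S$ of size $\ell$ satisfies $\av{u\mathbf 1_S}\le c\sigma\av u+\sqrt\sigma\,\Phi_1(u)$, by Cauchy--Schwarz. Apply this to $S=S(a)-a(x_V)$ and take expectations:
\[
\Pr[\vec z(x)=\vec z,\ a(x)\in S(a)]\le c\sigma\Pr[\vec z(x)=\vec z]+\sqrt\ell\,B^{t/4}e^{-\theta|\vec z|/4}.
\]
Now sum over all $\vec z$ with $|\vec z|\ge K_0-t$. The error terms add up to at most
\[
\sqrt\ell\,B^{t/4}e^{-\theta(K_0-t)/8}\Bigl(\sum_{z\ge0}e^{-\theta z/8}\Bigr)^t\le\ell\,(16B/\theta)^te^{-\theta(K_0-t)/8}=\eps .
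\]
So the light points contribute at most $(1-p)c\sigma+\eps$ to the agreement. The heavy points contribute at most $p$.
\end{proof}

\section{List-Recovery with Small Lists}\label{sec:small}

Lemma~\ref{lem:flat} loses a constant factor in the exponent of the list-size. In this section we avoid that loss by counting collisions directly.

Fix $X$ of size $L$ and a $g$-exposure with loss $\Lambda$, and let $x$ be uniform in $X$ and independent of the exposure. Let $Q_U(x)$ be the number of $x'\in X\cap(x+U)$ with $a(x')=a(x)$. Suppressing the argument $x$, put
\[
F_j=Q_{U_j}-Q_{W_j},\qquad\xi=\sum_j\ln\frac{Q_{W_j}}{Q_{U_{j-1}}}\ge0 .
\]

\begin{claim}\label{cl:coll}
Conditioned on $x$ and on the process up to and including the first step of level $j$, the expectation of $F_j$ is at most $(e^g/q)(P_{U_j}-P_{W_j})$. Moreover, $\E\,\xi\le\Lambda$.
\end{claim}

\begin{proof}
If $x'-x\in U_j\setminus W_j$, then density gives $\Pr[a(x'-x)=0]\le e^g/q$. This proves the first statement. For the second, fix the outcome of the exposure. Then
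\[
\E_x\ln\frac{Q_{W_j}}{Q_{U_{j-1}}}=H\bigl(x+U_{j-1}\mid x+W_j,\,a(x)\bigr)\le H(x+U_{j-1}\mid x+W_j)=f(W_j)-f(U_{j-1}).\qedhere
\]
\end{proof}

\subsection{Lists of Linear Size}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $r=\eta^3\kappa/(192\ln L)$ and $g=\ln(1+\eta^2/(8\sigma))$. By concavity and~\eqref{eq:kappa}, we have $g\ge\frac\eta8\ln(1+\eta/\sigma)\ge\eta\kappa/8$. Let $\mu$ be $r$-abundant and let $|X|=L$. Lemma~\ref{lem:exposure}, with $\delta=1$, $I=1$ and $\Delta=g$, gives a $g$-exposure with
\[
\Lambda\le3r\ln L/g\le\eta^2/8 .
\]

Let $M=1+\sum_jF_j$. Claim~\ref{cl:coll} gives $\E M\le1+e^gL/q$. Clearly $M\le Q_V$. Iterating the inequality $Q_{U_j}\le(Q_{W_j}/Q_{U_{j-1}})(Q_{U_{j-1}}+F_j)$ gives $Q_V\le e^\xi M$. Define
\[
u(s)=\frac qL\,|\{x\in X:a(x)=s\}|,\qquad u'(s)=\frac qL\sum_{x\in X:\,a(x)=s}\frac{M(x)}{Q_V(x)} .
\]
Then $0\le u'\le u$ and $\av u=1$. Furthermore,
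\[
\E\av{u-u'}=\E[1-M/Q_V]\le\E\,\xi\le\Lambda,\qquad\E\|u'\|^2\le\E\av{uu'}=\frac qL\,\E M\le\frac qL+e^g .
\]
It follows that $\E\|u'-1\|^2\le q/L+e^g-1+2\Lambda$. Write $u=1+(u-u')+(u'-1)$ and apply Cauchy--Schwarz to the last term:
\[
\agr(\mu,X)=\E\av{u\mathbf 1_{S(a)}}\le\sigma+\Lambda+\sqrt{\ell/L+\sigma(e^g-1)+2\Lambda}\le\sigma+\frac{\eta^2}8+\frac\eta{\sqrt2}<\alpha .
\]
Since $r\ge2R_0\ln q$, Lemma~\ref{lem:reduction} gives the theorem.
\end{proof}

\subsection{Sparse Input Lists}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $\tau\in(0,\alpha)$ be a small constant, to be chosen in terms of $\rho,\lambda,\gamma$. Put $\beta=\tau/\ell$ and $g=\ln(\tau^2/\sigma)$. For $\ell_0$ large we have $g>0$ and $\beta L>1$. Suppose that $\mu$ is $r$-abundant, $|X|=L$ and $\agr(\mu,X)\ge\alpha$. Lemma~\ref{lem:exposure} gives a $g$-exposure with $g\Lambda\le r((1+\tau)K+1)$.

Let $\mathcal G$ be the event that $a(x)\in S(a)$ and that $Q_U\ge\beta P_U$ for every $U$ among the $U_j$ and $W_j$. Fix the outcome of the exposure and a symbol $s$. Consider the cosets of these subspaces in which less than a $\beta$ fraction of the points of $X$ are mapped to $s$. The maximal such cosets are disjoint, so together they contain at most $\beta L$ points mapped to $s$. Summing over $s\in S(a)$ shows that $\Pr[\mathcal G]\ge\alpha-\tau$.

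On $\mathcal G$ we have
\begin{equation}\label{eq:onG}
\ln(\beta L)\le\ln Q_V=\xi+\sum_j\ln(1+F_j/Q_{W_j}).
\end{equation}
Fix $j$, and put $w=w_j(x)$ and $z=F_j/(\beta P_{U_j})$. If $w=1$, the $j$th summand vanishes. Otherwise, on $\mathcal G$ we have $Q_{W_j}/(\beta P_{U_j})\ge\max(w,1-z)$, and so
\[
\ln(1+F_j/Q_{W_j})\le\ln\Bigl(1+\frac z{\max(w,1-z)}\Bigr)\le\frac{z\ln(1/w)}{1-w}.
\]
To see the last step, note that $-\ln(1-z)$ and $\ln(1+z/w)$ both agree with the right side at $z=0$ and at $z=1-w$. The first function is convex, which handles $z\le1-w$. The second is concave, which handles $z\ge1-w$.

By Claim~\ref{cl:coll}, the conditional expectation of $z$ is at most $(1-w)e^g/(q\beta)=\tau(1-w)$. Multiply~\eqref{eq:onG} by the indicator of $\mathcal G$, take expectations, and use~\eqref{eq:split}. This gives $(\alpha-\tau)\ln(\beta L)\le\Lambda+\tau K$, and hence
\[
\frac rg\ge\frac{(\alpha-\tau)\bigl(1-\ln(\ell/\tau)/K\bigr)-\tau}{1+\tau+1/K}.
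\]
As $\ell_0\to\infty$ we have $\ln(\ell/\tau)/K\to1/\lambda$ and $g/\ln(1/\sigma)\to1$. Also $\kappa\le\alpha\ln(1/\sigma)$. Choosing $\tau$ small and then $\ell_0$ large, we obtain $r>(1-1/\lambda-\gamma/2)\kappa$. So Lemma~\ref{lem:reduction} applies with $(1-1/\lambda-\gamma/2)\kappa$ in place of $r$.
\end{proof}

\section{Lower Bound on List-Size in Characteristic Two}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $V=\F_q^b$ and $X=\F_2^b\subseteq V$, and identify $V^*$ with $\F_q^b$. By the assumption on $R$, we can choose a rational $p\in[\eta/(1-\sigma),1]$ such that
\[
r:=p\,\frac{b-y+1}b\,\ln\frac1\sigma<R\ln q .
\]
Sample a uniformly random $\F_2$-subspace $S\le\F_q$ of dimension $y$. With probability $p$ let $a$ be uniform in $S^b$, and otherwise let $a$ be uniform in $\F_q^b$. Let $\mu$ be the law of $a$, and let $\nu$ be its law in the first of these two cases.

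\paragraph{The type is bad.} If $a\in S^b$, then $a(x)\in S$ for all $x\in X$. So every $x\in X$ satisfies
\[
\Pr[a(x)\in S]\ge p+(1-p)\sigma\ge\alpha .
\]

\paragraph{The type is abundant.} Let $a\sim\nu$, and suppose that its entries span an $\F_2$-subspace of codimension $i$ in $S$. Exactly $2^i-1$ nonzero $\F_2$-linear forms on $S$ vanish on these entries. Hence $\E\,i\le\E[2^i-1]=(2^y-1)2^{-b}\le1/2$. Given $a$, the number of candidates for $S$ is
\[
\prod_{j=1}^i\frac{2^{m-y+j}-1}{2^j-1}\le2^{2i(m-y)} .
\]
Thus $H(S\mid a)\le\ln(1/\sigma)$. There are at least $2^{y(m-y)}$ choices of $S$, so $H(S)\ge y\ln(1/\sigma)$. Since $H(a)=b\ln\ell+H(S)-H(S\mid a)$, we obtain
\[
D_\nu(V)\le(b-y+1)\ln(1/\sigma).
\]

We claim that $U=V$ maximizes $D_\nu(U)/\dim U$. Submodularity of entropy gives
\[
D_\nu(U)+D_\nu(U')\le D_\nu(U+U')+D_\nu(U\cap U').
\]
So a sum of maximizers is a maximizer, and there is a unique largest one. Since $\nu$ is invariant under $\mathrm{GL}_b(\F_2)$, so is this subspace. It is therefore preserved by $I+E_{jk}$, and hence by the matrix unit $E_{jk}$, for all $j\ne k$. A nonzero subspace with this property is all of $V$. By convexity, $D_\mu(U)\le pD_\nu(U)\le r\dim U$ for every $U$.

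\paragraph{Conclusion.} Suppose first that $n$ is a multiple of a common denominator of the law of $(a,S)$. The support of $\mu$ spans $\F_q^b$. By Theorem~\ref{thm:mrrsw}, the code whp contains the columns of a rank-$b$ matrix with row distribution $\mu$. Assign sets $S_1,\dots,S_n$ to the rows so that the joint empirical distribution is that of $(a,S)$. The $2^b$ sums of subsets of the columns are distinct codewords, and each agrees with the lists in at least $\alpha n$ positions.

For other $n$, apply this argument to the subcode that vanishes on the last $O(1)$ positions. In the parity-check model this is an RLC of rate $R-o(1)$. On those last positions, use any lists that contain $0$.

Finally, $\sigma\ln(1/\sigma)\le1-\sigma$ implies $R_1\ln q=\eta\ln(1/\sigma)/(1-\sigma)\le\eta\ln(e/\sigma)$. By~\eqref{eq:kappa}, this is at most $2\kappa/\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
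Apply Theorem~\ref{thm:lower} with input list-size $2^y$, where $y=\lfloor\log_2\ell\rfloor$, and with $b=\lceil\log_2L\rceil$. Its parameter $R_1$ satisfies $R_1\ln q\le\alpha\ln(2/\sigma)$, while $\kappa\ge\alpha\ln(1/\sigma)-\ln2$. As $\ell_0\to\infty$ we therefore have $R_1\le(1+o(1))R^*$, and also $(b-y+1)/b\to1-1/\lambda$. So for $\ell_0$ large the code is whp not $(\rho,2^y,2^b)$-list-recoverable. Since $2^y\le\ell$ and $2^b\ge L$, it is not $(\rho,\ell,L)$-list-recoverable either.
\end{proof}

\begin{thebibliography}{GLMRSW22}
\small
\bibitem[BCDZ25]{BCDZ25} J.~Brakensiek, Y.~Chen, M.~Dhar and Z.~Zhang. Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities. STOC 2026; arXiv:2510.13775.
\bibitem[CDGS18]{CDGS18} S.~Coretti, Y.~Dodis, S.~Guo and J.~Steinberger. Random oracles and non-uniformity. EUROCRYPT 2018.
\bibitem[CZ18]{CZ18} X.~Chen and D.~Zuckerman. Existence of simple extractors. ECCC, 2018.
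\bibitem[DMRR25]{DMRR25} D.~Doron, J.~Mosheiff, N.~Resch and J.~Ribeiro. List-recovery of random linear codes over small fields. arXiv:2505.05935.
\bibitem[GLMRSW22]{GLMRSW22} V.~Guruswami, R.~Li, J.~Mosheiff, N.~Resch, S.~Silas and M.~Wootters. Bounds for list-decoding and list-recovery of random linear codes. \emph{IEEE Trans. Inf. Theory}, 2022; arXiv:2004.13247.
\bibitem[GLMWZ16]{GLMWZ16} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 2016.
\bibitem[HS26]{HS26} I.~M.~Hair and A.~Sahai. List recovery for random low-rate linear codes. arXiv:2605.30101.
\bibitem[LS25]{LS25} R.~Li and N.~Shagrithaya. Near-optimal list-recovery of linear code families. arXiv:2502.13877.
\bibitem[MRRSW20]{MRRSW20} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas and M.~Wootters. LDPC codes achieve list decoding capacity. FOCS 2020; arXiv:1909.06430.
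\bibitem[RV25]{RV25} N.~Resch and S.~Venkitesh. List recoverable codes: the good, the bad, and the unknown (hopefully not ugly). arXiv:2510.07597.
\bibitem[RW18]{RW18} A.~Rudra and M.~Wootters. Average-radius list-recoverability of random linear codes. SODA 2018; arXiv:1704.02420 (numbering follows the arXiv version).
\bibitem[RY22]{RY22} N.~Resch and C.~Yuan. Threshold rates of code ensembles: linear is best. arXiv:2205.01513.
\bibitem[Sil26]{Sil26} S.~Silas. The list size of random linear and LDPC codes at capacity. arXiv:2609.06570.
\bibitem[Unr07]{Unr07} D.~Unruh. Random oracles and auxiliary input. CRYPTO 2007.
\bibitem[Vad12]{Vad12} S.~Vadhan. Pseudorandomness. \emph{Foundations and Trends in Theoretical Computer Science}, 2012.
\bibitem[YZ26]{YZ26} C.~Yuan and R.~Zhu. List size bounds for random linear codes: list decoding and average radius list decoding. arXiv:2609.01070.
\bibitem[ZP81]{ZP81} V.~V.~Zyablov and M.~S.~Pinsker. List concatenated decoding. \emph{Problemy Peredachi Informatsii}, 1981.
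\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:reduction}}\label{app}

A union bound over all types would require a block-length exponential in $L$. We avoid this by using convexity to replace the bad types with a small family of tests.

\begin{proof}
Fix $1\le d\le L$ and $X\subseteq\F_q^d$ of size $L$. The set $\cB$ of types with $\agr(\mu,X)\ge\alpha$ is compact and convex, and it contains the point mass at $0$. By hypothesis, each $\mu\in\cB$ has a nonzero subspace $U$ with $D_\mu(U)>r\dim U$. The map $\mu\mapsto D_\mu(U)$ is continuous and convex. By the minimax theorem, there is a probability distribution $(p_U)$ on nonzero subspaces such that
\[
F(\mu):=\sum_Up_U\bigl(D_\mu(U)-r\dim U\bigr)\ge0\qquad\text{for all }\mu\in\cB .
\]
Here and below we sum only over those $U$ with $p_U>0$.

Let $\mu^*$ minimize $F$ on $\cB$. For $a'\in U^*$ put
\[
\psi_U(a')=\ln\Bigl(q^{\dim U}\Pr_{a\sim\mu^*}[a|_U=a']\Bigr)\in[-\infty,\infty).
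\]
For $\mu\in\cB$, the one-sided derivative of $D_{(\cdot)}(U)$ at $\mu^*$ in the direction $\mu-\mu^*$ is $\E_{a\sim\mu}\psi_U(a|_U)-D_{\mu^*}(U)$, which may be $-\infty$. The derivative of $F$ in this direction is nonnegative. Together with $F(\mu^*)\ge0$, this shows that every $\mu\in\cB$ has a nonzero $U$ with
\begin{equation}\label{eq:test}
\E_{a\sim\mu}\,\psi_U(a|_U)\ge r\dim U .
\end{equation}
The functions $\psi_U$ depend only on $d$ and $X$.

Now let $k=\lfloor Rn\rfloor$, and regard the rows $G_1,\dots,G_n$ of the generator matrix as linear forms on $\F_q^k$. Suppose that the code is not average-radius list-recoverable, and choose messages for $L$ offending codewords. These messages form a set $\iota(X)$, for some pair $(d,X)$ as above and some linear injection $\iota:\F_q^d\to\F_q^k$. The empirical distribution of the forms $G_i\circ\iota$ lies in $\cB$. By~\eqref{eq:test}, some nonzero $U$ satisfies
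\[
\sum_{i=1}^n\psi_U(G_i\circ\iota|_U)\ge nr\dim U .
\]
This event is specified by $d$, $X$, $U$ and $\iota|_U$. For fixed values of these, the forms $G_i\circ\iota|_U$ are independent and uniform in $U^*$, and $e^{\psi_U}$ has mean $1$ under the uniform distribution. By Markov's inequality, the event has probability at most $e^{-nr\dim U}$.

There are at most $q^{k\dim U}$ choices of $\iota|_U$, and at most $L\cdot q^{L^2}\cdot q^{L^2}\le q^{3L^2}$ choices of $(d,X,U)$. Since $q^ke^{-rn}\le1$ and $\dim U\ge1$, the total failure probability is at most $q^{3L^2+k}e^{-rn}$.
\end{proof}

\end{document}
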